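\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}\def\Bc{\mathcal{B}}\def\Cc{\mathcal{C}}\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}\def\Gc{\mathcal{G}}\def\Kc{\mathcal{K}}\def\Tc{\mathcal{T}}\def\Uc{\mathcal{U}}
\def\d{\mathrm{d}}\def\e{\mathrm{e}}\def\eps{\varepsilon}\def\1{\mathbf{1}}

\title{Incentives, noisy counts, and unlimited fines: how measurement error removes the cost of moral hazard in stochastic SIR and SIS epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

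\begin{document}
\maketitle

\begin{abstract}
Hubert, Mastrolia, Possama\"i and Warin describe a lockdown as a principal--agent problem in which the state of the epidemic is observed exactly. We determine the government's value when it shares with the population only noisy measurements of that state. Beliefs then follow a nonlinear filter, and a population that deviates holds different beliefs from the government. We treat the stochastic SIR model without births, with susceptible and infected both measured, and the SIS model with constant population. If fines are not capped, the government's value equals the first-best value at every level of noise. This follows from a theorem for hidden diffusions in any dimension, with bounded sensor, under a tail condition that involves only deterministic controls. With exact observation, no testing and a quadratic cost of effort, we show that moral hazard has a strictly positive cost. In that setting the value is therefore discontinuous at zero noise, and slightly inaccurate data are strictly better for the government than exact data. The theorem becomes false if the tail condition is dropped or if fines are capped.
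\end{abstract}

\section{Introduction}

In 1662, John Graunt \cite{graunt} compared the London burials of a plague year with those of the surrounding years. Far too many deaths had been attributed to other causes, and he concluded that the plague had killed about a quarter more people than the bills of mortality recorded. Neither the authorities nor the citizens knew the true size of the epidemic, although both acted on the published figures. For a government that wants to index fines on the course of an epidemic, this raises three questions.
\begin{enumerate}
\item[$(1)$] What is the contracting problem when the epidemic itself is hidden?
\item[$(2)$] How much does it then cost not to observe the efforts of the population?
\item[$(3)$] Is the model with exact observation a good approximation when the measurement error is small?
\end{enumerate}

\textbf{Incentives during an epidemic.} Hubert, Mastrolia, Possama\"i and Warin \cite{hmpw} study a population that controls the transmission rate in the stochastic SIS and SIR models of Gray et al.\ \cite{gray} and Tornatore et al.\ \cite{tornatore}. The government chooses a tax and a testing policy. Extending the method of Sannikov \cite{san08} and Cvitani\'c, Possama\"i and Touzi \cite{cpt}, they reduce its problem to a Hamilton--Jacobi--Bellman equation, and their simulations put the loss due to moral hazard at about $15\%$. Aurell et al.\ \cite{aurell} give a mean-field counterpart. In \cite{hmpw}, uncertainty about the number of infected is represented by a volatility, which testing reduces, but both parties see the proportions of susceptible and infected exactly. We keep these dynamics and preferences, and let both parties see only a noisy signal.

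\medskip
\textbf{Contracts with a hidden state.} When the state is hidden, a deviation has a lasting effect on the conditional law of the state, and only the agent knows this effect. The agent's continuation utility then no longer summarises the past. The literature has mainly used first-order conditions in linear--Gaussian models: see Prat and Jovanovic \cite{prat} and He et al.\ \cite{he} for learning, Sannikov \cite{san14} for persistent effort, and Hu, Ren and Touzi \cite{hrt} for partially observed linear systems. Abi Jaber and Villeneuve \cite{ajv} treat Gaussian outputs with memory when the agent sees the underlying noise. Jeong et al.\ \cite{jeong} consider a noisy linear system in discrete time with two possible controllers. We know of no earlier determination of the principal's value with a nonlinear filter.

\medskip
\textbf{Large and rare fines.} Our contracts descend from an observation of Mirrlees \cite{mirrlees}: in a static model with unbounded likelihood ratios, a huge fine on a very unlikely event provides incentives almost for free. Holmstr\"om and Milgrom \cite{hm} showed that this fails when the agent watches a Brownian output and can react continuously. M\"uller \cite{muller} showed that the first best can again be approached, by spot checks, if actions are revised only at discrete dates. That slower information can make incentives cheaper goes back to Abreu, Milgrom and Pearce \cite{amp}. In our model information arrives continuously and without delay, and the population may react at every instant.

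\medskip
\textbf{Approach and technical results.} A population that sees the state can deviate until the evidence against it reaches a chosen level, and then comply. No event becomes much more likely under such a strategy, so rare fines do not deter it. With a hidden state this escape can disappear. A very large and very brief excursion of the signal leaves no time to react, and its probability is a Laplace transform of the hidden state. Past deviations may multiply this probability by an arbitrarily large factor.

Whether they do depends on the model, because the excursion itself moves a nonlinear filter. Proposition \ref{prop:circle} gives an example in which they do not. Our main step is a condition on the state under \emph{deterministic} controls, Assumption \ref{ass:tail}, which suffices to deter all adaptive deviations (Theorem \ref{thm:general}). The proof uses neither the filtering equation nor first-order conditions. We verify the condition by monotonicity for the SIS model and by large deviations for the SIR model.

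\medskip
\textbf{Policy-related implications.} For these two models, with uncapped fines, the answer to $(2)$ is that moral hazard costs nothing. The government does as well as a planner with the same data. The answer to $(3)$ is negative, at least without testing and with the quadratic effort cost of \cite{hmpw}: the loss is positive under exact observation and vanishes under any measurement error. The fines involved are enormous and we do not propose them as a policy. The lesson is that, in these models, any positive cost of moral hazard with noisy data has to come from an added restriction, such as a limit on fines or a better informed population.

\medskip
{\small\textbf{Notations.} The horizon $T>0$ is fixed. We write $\langle g,m\rangle:=\int_0^Tg_s\cdot m_s\d s$ and $\Ec_t(g):=\exp(\int_0^tg_s\cdot\d W_s-\frac12\int_0^t|g_s|^2\d s)$. For a vector-valued process $\beta$ we set $\|\beta\|_{\rm w}:=\max_i\sup_{t\le T}|\int_0^t\beta^i_s\d s|$. Controls that agree $\d t\otimes\d\P$-a.e.\ are identified. Positive constants $c,C$ may change from line to line.}

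\section{Informal pandemic models and main results}

\subsection{Controlled SIS/SIR dynamics under noisy observation}\label{ss:models}

The population chooses a contact rate $\beta_t\in B:=[0,\beta^{\rm max}]$. The government chooses a testing policy $\alpha_t$ in a compact set $A\subset(0,1]$, where $\alpha=1$ means no testing. Up to the sign of the Brownian motion $W$, the proportions of susceptible and infected evolve as in \cite{hmpw}:
\begin{equation}\label{eq:SI}
\begin{cases}
\d S_t=(\lambda-\mu S_t+\nu I_t)\d t-S_tI_t\big(\beta_t\sqrt{\alpha_t}\,\d t+\sigma\alpha_t\d W_t\big),\\
\d I_t=-(\mu+\nu+\gamma+\rho)I_t\d t+S_tI_t\big(\beta_t\sqrt{\alpha_t}\,\d t+\sigma\alpha_t\d W_t\big).
\end{cases}
\end{equation}
Here $\sigma>0$, the other rates are non-negative, and the initial values $s_0,i_0>0$ are known. Put $X:=(S,I)$ and $N_0:=s_0+i_0$. Both parties observe only
\begin{equation}\label{eq:obs}
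\d O_t=\frac{h(X_t)}{\varsigma(\alpha_t)}\d t+\d\widetilde W_t,
\end{equation}
where $\widetilde W$ is a Brownian motion independent of $W$. The noise level $\varsigma:A\to(0,\infty)$ is any continuous function. We consider two cases.
\begin{itemize}
\item \textbf{SIR}: $\lambda=\nu=0$, and $h(s,i)=(s,i)$. These are the dynamics used in the main simulations of \cite{hmpw}.
\item \textbf{SIS}: $\gamma=\rho=0$ and $\lambda=\mu N_0$, and either $h(s,i)=i$ or $h(s,i)=(s,i)$.
\end{itemize}

\subsection{The Stackelberg equilibrium}\label{ss:stack}

The controls $\alpha$ and $\beta$ are non-anticipative functions of $O$, and the tax $\chi$, paid at time $T$, is a function of the whole path of $O$. The criteria of the population and of the government are
\[
J^{\rm A}(\alpha,\chi,\beta):=\Uc(\alpha,\beta)+\E^{\alpha,\beta}[U(-\chi)],\qquad J^{\rm P}(\alpha,\chi,\beta):=\E^{\alpha,\beta}[\chi]-\Cc(\alpha,\beta),
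\]
where
\[
\Uc(\alpha,\beta):=\E^{\alpha,\beta}\Big[\int_0^Tu(t,\beta_t,X_t)\d t\Big],\qquad \Cc(\alpha,\beta):=\E^{\alpha,\beta}\Big[\int_0^Tk(t,\alpha_t,X_t)\d t\Big].
\]
The functions $u$ and $k$ are bounded and continuous, and $k$ includes the costs of both infection and testing. The utility $U$ is a $C^1$, strictly concave, increasing bijection of $\R$, like the one used in \cite{hmpw}. A tax is \emph{admissible} if $U(-\chi)^+$ is integrable for every $\beta$. Then $J^{\rm A}$ takes values in $[-\infty,\infty)$, and by concavity of $U$ so does $J^{\rm P}$ whenever $J^{\rm A}$ is finite.

Let $V^{\rm A}(\alpha,\chi):=\sup_\beta J^{\rm A}(\alpha,\chi,\beta)$. The participation constraint is $V^{\rm A}(\alpha,\chi)\ge\underline v$, for a given $\underline v\in\R$. The government's value $V^{\rm P}$ is the supremum of $J^{\rm P}$ over admissible $(\alpha,\chi)$ meeting this constraint and over optimal responses $\beta$. In the first-best problem the government also chooses $\beta$, subject only to $J^{\rm A}\ge\underline v$. By Jensen's inequality a constant tax is then best, so
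\begin{equation}\label{eq:FB}
V^{\rm P}\le V^{\rm FB}=\sup_{\alpha,\beta}\Psi\big(\Uc(\alpha,\beta),\Cc(\alpha,\beta)\big),\qquad\Psi(p,p'):=-U^{(-1)}(\underline v-p)-p'.
\end{equation}

\subsection{Main results and comparison}

\begin{theorem}\label{thm:epidemic}
In the SIR and SIS cases of Section \ref{ss:models}, $V^{\rm P}=V^{\rm FB}$. More precisely, for each $\eta>0$ there are controls $(\alpha,\beta^\star)$ and
\begin{enumerate}
\item[$(i)$] an admissible tax meeting the participation constraint, under which $\beta^\star$ is the unique optimal response and $J^{\rm P}\ge V^{\rm FB}-\eta$;
\item[$(ii)$] a bounded tax meeting the participation constraint, under which every $\beta$ with $J^{\rm A}\ge\underline v-1$ gives $J^{\rm P}\ge V^{\rm FB}-\eta$.
\end{enumerate}
\end{theorem}

No concavity or monotonicity of $u$ or $k$ is needed.

\begin{remark}
In \cite{hmpw}, $U(-\chi)$ is required to have a moment of some order $p>1$. The tax in $(i)$ does not meet this requirement, since every deviation has expected utility $-\infty$. The tax in $(ii)$ does. We do not claim that an exactly optimal response exists in $(ii)$, but the conclusion holds for all nearly optimal ones. The bound on that tax depends on $\eta$.
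\end{remark}

For the comparison with exact observation we take $A=\{1\}$, $\varsigma(1)=\eps$ and $h(s,i)=(s,i)$, and denote the values by $V^{\rm P}(\eps)$ and $V^{\rm FB}(\eps)$. We write $V^{\rm P}(0)$ and $V^{\rm FB}(0)$ for the values when strategies and taxes are functions of $X$ itself, as in \cite{hmpw}.

\begin{theorem}\label{thm:jump}
In this setting, for the SIR or the SIS dynamics, suppose that
\[
u(t,b,s,i)=-\tfrac12\psi(t)(\overline\beta-b)^2-u_{\rm I}(i),\qquad k(t,1,s,i)=k_{\rm I}(i),
\]
where $\psi>0$ is continuous, $0<\overline\beta\le\beta^{\rm max}$, and $u_{\rm I},k_{\rm I}$ are $C^2$ on $[0,N_0]$ with $u_{\rm I}'\ge0$ and $k_{\rm I}'>0$. Then
\[
\lim_{\eps\downarrow0}V^{\rm P}(\eps)=V^{\rm FB}(0)>V^{\rm P}(0).
\]
\end{theorem}

These hypotheses cover the utility and cost functions specified in \cite{hmpw}. The strict inequality also holds for nearly optimal responses (Lemma \ref{lem:gap}). By Theorem \ref{thm:epidemic}$(ii)$, the jump therefore persists if only bounded taxes and nearly optimal responses are used.

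\section{Incentive policy for partially observed diffusions}

\subsection{The stochastic model}

We use the reference-measure formulation of partially observed control, as in Fleming and Pardoux \cite{fp}. Under $\P^0$, let $(W,O)$ be a standard Brownian motion in $\R^\ell\times\R^d$. Let $(\Fc_t)$ be its completed filtration and $(\Gc_t)$ that of $O$. Given compact sets $A\subset\R$ and $B\subset\R^\ell$, let $\Ac$ and $\Bc$ be the sets of $(\Gc_t)$-predictable processes with values in $A$ and $B$. Taxes are $\Gc_T$-measurable.

\begin{assumption}\label{ass:standing}
The maps $f:\R^n\times A\to\R^n$ and $\Sigma:\R^n\times A\to\R^{n\times\ell}$ are continuous, and Lipschitz in $x$ uniformly in $a$, and $\Sigma$ is bounded. The sensor $h:\R^n\to\R^d$ is bounded and Lipschitz. The maps $\vartheta,\varsigma:A\to(0,\infty)$ are continuous, and $u,k,U$ are as in Section \ref{ss:stack}.
\end{assumption}

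For $(\alpha,\beta)\in\Ac\times\Bc$, let $X=X^{\alpha,\beta}$ solve
\[
\d X_t=f(X_t,\alpha_t)\d t+\Sigma(X_t,\alpha_t)\big(\vartheta(\alpha_t)\beta_t\d t+\d W_t\big),\qquad X_0=x_0,
\]
and define $\P^{\alpha,\beta}:=\Lambda^{\alpha,\beta}_T\,\P^0$, where
\[
\Lambda_t^{\alpha,\beta}:=\exp\Big(\int_0^t\frac{h(X_s)}{\varsigma(\alpha_s)}\cdot\d O_s-\frac12\int_0^t\frac{|h(X_s)|^2}{\varsigma(\alpha_s)^2}\d s\Big).
\]
Under $\P^{\alpha,\beta}$, equation \eqref{eq:obs} holds and $W,\widetilde W$ are independent Brownian motions. The densities $\Lambda_T^{\alpha,\beta}$ and their inverses are bounded in every $L^p(\P^0)$, uniformly in the controls. The matrix $\Sigma$ may be degenerate. Criteria and values are defined as in Section \ref{ss:stack}.

Let $\beta^\star$ be any bounded $(\Gc_t)$-predictable process and $g:=\vartheta(\alpha)(\beta-\beta^\star)$. Under $\Ec_T(g)\P^0$, the pair $(W-\int_0^\cdot g_s\d s,O)$ is a standard Brownian motion, and $X^{\alpha,\beta^\star}$ solves the equation of $X^{\alpha,\beta}$ driven by it. By uniqueness, for any non-negative functional $\Phi$ of the paths up to time $t$,
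\begin{equation}\label{eq:girsanov}
\E^{\alpha,\beta}\big[\Phi(X^{\alpha,\beta},O)\big]=\E^0\big[\Lambda_t^{\alpha,\beta^\star}\Ec_t(g)\,\Phi(X^{\alpha,\beta^\star},O)\big].
\end{equation}

A pair of controls is \emph{simple} if there is a grid $0=t_0<\dots<t_J=T$ such that, on each $(t_j,t_{j+1}]$, it equals a $\Gc_{t_j}$-measurable variable with finitely many values. Simple pairs are dense for convergence in $\d t\otimes\d\P^0$-measure. A deterministic simple pair $\zeta=(a,b)$ is called a \emph{schedule}. The process $X^\zeta$ is a function of $W$ alone.

\begin{lemma}\label{lem:stab}
$(i)$ The maps $\Uc$ and $\Cc$ are continuous for convergence in $\d t\otimes\d\P^0$-measure. $(ii)$ If $(\alpha,\beta^\star)$ is simple and $\|\beta^j-\beta^\star\|_{\rm w}\to0$ in $\P^0$-probability, then $\Cc(\alpha,\beta^j)\to\Cc(\alpha,\beta^\star)$.
\end{lemma}

\begin{proof}
It suffices to show that the states converge uniformly in time, in $L^2(\P^0)$. The densities then converge in probability and are uniformly integrable. In case $(i)$ this is the usual Lipschitz estimate. In case $(ii)$, with $X:=X^{\alpha,\beta^\star}$, Gronwall's lemma bounds the squared distance by
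\[
C\,\E^0\Big[\sup_t\Big|\int_0^t\Sigma(X_s,\alpha_s)\vartheta(\alpha_s)(\beta^j_s-\beta^\star_s)\d s\Big|^2\Big].
\]
Refine the grid to $J'$ intervals and freeze $X$ at their left endpoints. The error tends to $0$ with the mesh, uniformly in $j$, and the frozen integral is at most $CJ'\|\beta^j-\beta^\star\|_{\rm w}$.
\end{proof}

For a schedule $\zeta$, $t\in[0,T)$ and $y\in\R^d$, define the tilt $q^\zeta_{t,y}$ and its \emph{score} $m^\zeta_{t,y}\in L^2([0,T];\R^\ell)$ by
\[
q^\zeta_{t,y}:=\frac{\e^{y\cdot h(X^\zeta_t)}}{\E^0[\e^{y\cdot h(X_t^\zeta)}]},\qquad\langle g,m^\zeta_{t,y}\rangle=\E^0\Big[q^\zeta_{t,y}\int_0^Tg_s\cdot\d W_s\Big],\quad g\in L^2([0,T];\R^\ell).
\]
The score vanishes on $(t,T]$. The number $\langle g,m^\zeta_{t,y}\rangle$ is the derivative of $\log\E^0[\e^{y\cdot h(X_t)}]$ when the effort is perturbed in the direction $g/\vartheta(a)$.

\begin{assumption}[Tail condition]\label{ass:tail}
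For every schedule $\zeta$ and every non-zero $g\in L^\infty([0,T];\R^\ell)$,
\[
\sup_{t<T,\;y\in\R^d}\langle g,m^\zeta_{t,y}\rangle=+\infty.
\]
\end{assumption}

This condition involves neither the preferences, nor the noise level $\varsigma$, nor any filter.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{ass:standing} and \ref{ass:tail}, $V^{\rm P}=V^{\rm FB}$, and statements $(i)$ and $(ii)$ of Theorem \ref{thm:epidemic} hold.
\end{theorem}

\subsection{Fines that cost almost nothing}

Fix a simple pair $(\alpha,\beta^\star)$, the \emph{target}, and write $\E^\beta:=\E^{\alpha,\beta}$. The path of the target ranges over a finite set $\mathcal Z$ of schedules. For $\zeta\in\mathcal Z$ and $t\in[t_j,t_{j+1})$, put
\[
D^\zeta_t:=\{(\alpha,\beta^\star)=\zeta\text{ on }(0,t_{j+1}]\}\in\Gc_t,\qquad D^\zeta:=\{(\alpha,\beta^\star)=\zeta\text{ on }(0,T]\}\subset D^\zeta_t.
\]
On $D_t^\zeta$, the processes $X^{\alpha,\beta^\star}$ and $\Lambda^{\alpha,\beta^\star}$ coincide with $X^\zeta$ and $\Lambda^\zeta$ up to time $t$. Consider the following fine, which depends on the true state and so cannot be written into a contract:
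\[
\widehat\Pi^\zeta_{t,y}:=\1_{D^\zeta_t}\,\e^{y\cdot h(X^{\alpha,\beta}_t)}\big/\E^0\big[\e^{y\cdot h(X^\zeta_t)}\big].
\]
The first lemma shows that its expectation can be reproduced by an observable fine, whatever the population does.

\begin{lemma}\label{lem:spot}
For all $\zeta,t,y$ and $\eta>0$, there is a bounded $\Gc_T$-measurable $\Pi\ge0$ with $\sup_{\beta\in\Bc}|\E^\beta[\Pi]-\E^\beta[\widehat\Pi^\zeta_{t,y}]|\le\eta$.
\end{lemma}

\begin{proof}
Write $D:=D_t^\zeta$, take $0<\delta<t_{j+1}-t$, and let $a$ be the value of $\alpha$ on $(t,t+\delta]$ on the event $D$. With $\theta:=\varsigma(a)y/\delta$, set
\[
\Pi_\delta:=\1_D\exp\big(\theta\cdot(O_{t+\delta}-O_t)-\tfrac12|\theta|^2\delta\big).
\]
By \eqref{eq:obs},
\[
\E^\beta[\Pi_\delta]=\widetilde\E\Big[\1_D\exp\Big(\frac1\delta\int_t^{t+\delta}y\cdot h(X_s)\d s\Big)\Big],
\]
where $\widetilde\P$ is obtained from $\P^{\alpha,\beta}$ by giving $\widetilde W$ the drift $\theta\1_D$ on $(t,t+\delta]$. The two measures agree on $\Fc_t$. Under $\widetilde\P$, $W$ is still a Brownian motion and the controls are still bounded. Hence $\widetilde\E|X_s-X_t|\le C\sqrt\delta$ on the window, with $C$ independent of $\beta$ and $\theta$. Since $h$ is bounded and Lipschitz, $\E^\beta[\Pi_\delta]\to\E^\beta[\1_D\e^{y\cdot h(X_t)}]$ as $\delta\to0$, uniformly in $\beta$.

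For fixed $\delta$ we have $\Pi_\delta\in L^2(\P^0)$, so $\sup_\beta\E^\beta[(\Pi_\delta-M)^+]\to0$ as $M\to\infty$ by the Cauchy--Schwarz inequality. Take $\Pi:=(\Pi_\delta\wedge M)/\E^0[\e^{y\cdot h(X^\zeta_t)}]$ with $\delta$ small and then $M$ large.
\end{proof}

\begin{proposition}\label{prop:key}
Under Assumptions \ref{ass:standing} and \ref{ass:tail}, for every $\eta\in(0,1)$ there is a bounded $\Gc_T$-measurable $\Pi_\eta\ge0$ such that
\[
\E^{\beta^\star}[\Pi_\eta]\le\eta,\qquad\text{and}\qquad\eta\,\E^\beta[\Pi_\eta]\ge\P^0\big[\|\beta-\beta^\star\|_{\rm w}>\eta\big]-\eta\quad\text{for all }\beta\in\Bc.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one test.} Fix $\beta$, and put $g:=\vartheta(\alpha)(\beta-\beta^\star)$, $q:=q^\zeta_{t,y}$ and $m:=m^\zeta_{t,y}$. By \eqref{eq:girsanov},
\[
\E^\beta[\widehat\Pi^\zeta_{t,y}]=\E^0\big[\1_{D^\zeta_t}\,q\,\Lambda^\zeta_t\,\Ec_t(g)\big].
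\]
Conditionally on $W$, the variable $\Lambda^\zeta_t$ has mean one. Taking $\beta=\beta^\star$ gives
\begin{equation}\label{eq:onpath}
\E^{\beta^\star}[\widehat\Pi^\zeta_{t,y}]\le1.
\end{equation}
For general $\beta$ we condition on $\Gc_T$ instead. The bounded variable $q$ is a function of $W$, and $g$ is a function of $O$. Therefore
\[
\E^0\Big[q\int_0^tg_s\cdot\d W_s\Big|\Gc_T\Big]=\langle g,m\rangle,\qquad\E^0\Big[q\int_0^t\frac{h(X^\zeta_s)}{\varsigma(a_s)}\cdot\d O_s\Big|\Gc_T\Big]=\int_0^T\overline h_s\cdot\d O_s,
\]
where $\overline h_s:=\1_{\{s\le t\}}\E^0[q\,h(X^\zeta_s)]/\varsigma(a_s)$. Both identities follow from independence for elementary integrands, and extend by It\^o's isometry. As $\E^0[q|\Gc_T]=1$, Jensen's inequality yields
\begin{equation}\label{eq:offpath}
\E^\beta[\widehat\Pi^\zeta_{t,y}]\ge\E^0\Big[\1_{D^\zeta}\exp\Big(\langle g,m\rangle+\int_0^T\overline h_s\cdot\d O_s-C\Big)\Big].
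\end{equation}
The function $\overline h$ is deterministic. Its supremum norm and the constant $C$ are bounded independently of $\beta,t$ and $y$.

\medskip
\emph{Step 2: combining tests.} For each $\zeta$, the convex hull of the scores $m^\zeta_{t,y}$ is dense in $L^1([0,T];\R^\ell)$. Otherwise the Hahn--Banach theorem would give a non-zero $g\in L^\infty$ contradicting Assumption \ref{ass:tail}.

Since $B$ is bounded, there is a finite set $\mathcal Y$ of functions of the form $\pm e_i\1_{[0,s]}$, with $e_i$ a coordinate vector, such that
\[
\|\beta-\beta^\star\|_{\rm w}>\eta\quad\Longrightarrow\quad\max_{z\in\mathcal Y}\langle\beta-\beta^\star,z\rangle>\eta/2.
\]
Put $L:=|\mathcal Z||\mathcal Y|$ and let $R>0$. For each $\zeta=(a,b)\in\mathcal Z$ and $z\in\mathcal Y$, choose a finite convex combination of scores of $\zeta$ within $L^1$-distance $1$ of $Rz/\vartheta(a)$. Let $\widehat\Pi^{\zeta,z}$ be the same convex combination of the fines $\widehat\Pi^\zeta_{t,y}$. By \eqref{eq:offpath} and convexity of the exponential,
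\[
\E^\beta[\widehat\Pi^{\zeta,z}]\ge\E^0\Big[\1_{D^\zeta}\exp\big(R\langle\beta-\beta^\star,z\rangle+G^{\zeta,z}-C\big)\Big].
\]
Here $G^{\zeta,z}$ is a centred Gaussian variable under $\P^0$ with variance at most $C$, and $C$ depends on neither $R$ nor $\beta$.

\medskip
\emph{Step 3: choice of $R$.} Set $\widehat\Pi:=\frac\eta{2L}\sum_{\zeta,z}\widehat\Pi^{\zeta,z}$. Then $\E^{\beta^\star}[\widehat\Pi]\le\eta/2$ by \eqref{eq:onpath}. The events $D^\zeta$ form a partition, so
\[
\E^\beta[\widehat\Pi]\ge\frac\eta{2L}\e^{R\eta/4-C}\;\P^0\Big[\|\beta-\beta^\star\|_{\rm w}>\eta,\ \min_{\zeta,z}G^{\zeta,z}\ge-R\eta/4\Big].
\]
The number $L$ does not depend on $R$. For $R$ large, the factor in front is at least $1/\eta$, and by Chebyshev's inequality the condition on the $G^{\zeta,z}$ fails with probability at most $\eta/2$. Finally, $\widehat\Pi$ is a finite sum. Lemma \ref{lem:spot} replaces it by a bounded observable $\Pi_\eta\ge0$ whose expectation differs by at most $\eta/2$ for every $\beta$.
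\end{proof}

\subsection{Solving the government's problem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By \eqref{eq:FB} and Lemma \ref{lem:stab}$(i)$, there is a simple target with $\Psi(\Uc(\alpha,\beta^\star),\Cc(\alpha,\beta^\star))\ge V^{\rm FB}-\eta/2$. For $\kappa\in(0,1)$ put $y_0:=\underline v-\Uc(\alpha,\beta^\star)+\kappa$. We use taxes of the form
\[
\chi:=-U^{(-1)}(y_0-\Pi),\qquad\Pi\ge0,\quad\E^{\beta^\star}[\Pi]\le\kappa.
\]
They are admissible, and $J^{\rm A}(\alpha,\chi,\beta^\star)\ge\underline v$. Moreover $\chi\ge-U^{(-1)}(y_0)$, so for $\kappa$ small and every $\beta$,
\begin{equation}\label{eq:lower}
J^{\rm P}(\alpha,\chi,\beta)\ge V^{\rm FB}-\tfrac34\eta-\big(\Cc(\alpha,\beta)-\Cc(\alpha,\beta^\star)\big).
\end{equation}

$(i)$ Take $\Pi:=\sum_{j\ge1}\Pi_{\kappa2^{-j}}$. It has mean at most $\kappa$ under $\beta^\star$, so it is finite almost surely. If $\beta\ne\beta^\star$, then $\P^0[\|\beta-\beta^\star\|_{\rm w}>0]>0$, and Proposition \ref{prop:key} gives $\E^\beta[\Pi]=\infty$. Hence $\beta^\star$ is the unique optimal response, and \eqref{eq:lower} concludes. Together with \eqref{eq:FB}, this proves $V^{\rm P}=V^{\rm FB}$.

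$(ii)$ Take $\Pi:=\Pi_\kappa$, so that $\chi$ is bounded. If $J^{\rm A}(\alpha,\chi,\beta)\ge\underline v-1$, then $\E^\beta[\Pi]\le2T\|u\|_\infty+2$, whence
\[
\P^0[\|\beta-\beta^\star\|_{\rm w}>\kappa]\le(2T\|u\|_\infty+3)\kappa.
\]
By Lemma \ref{lem:stab}$(ii)$, for $\kappa$ small all such $\beta$ satisfy $\Cc(\alpha,\beta)\le\Cc(\alpha,\beta^\star)+\eta/4$. Apply \eqref{eq:lower}.
\end{proof}

\section{The tail condition for epidemic models}

Put $r:=\gamma+\rho$, $N:=S+I$ and $x:=\log(I/S)$. By It\^o's formula, \eqref{eq:SI} becomes
\begin{equation}\label{eq:logit}
\begin{cases}
\d x_t=\Big(\beta_t\sqrt{\alpha_t}N_t-\nu-r-\dfrac{\lambda+\nu I_t}{S_t}+\tfrac12\sigma^2\alpha_t^2(I_t^2-S_t^2)\Big)\d t+\sigma\alpha_tN_t\d W_t,\\[0.6em]
\d N_t=(\lambda-\mu N_t-rI_t)\d t.
\end{cases}
\end{equation}
In the SIR case the drift of $x$ is bounded and $N$ is non-increasing. In the SIS case $N\equiv N_0$ and $(\lambda+\nu I)/S=\mu+(\mu+\nu)\e^x$, so the derivative of the drift in $x$ is bounded above. In both cases there is no explosion, $S$ and $I$ stay positive, and $N\le N_0$. After modifying the coefficients outside this region, Assumption \ref{ass:standing} holds with $\ell=1$, $\Sigma(s,i,a)=\sigma asi(-1,1)^\top$ and $\vartheta(a)=1/(\sigma\sqrt a)$. Theorem \ref{thm:epidemic} therefore follows from Theorem \ref{thm:general} and the two propositions below. In this section the schedule is fixed, and $\P,\E$ stand for $\P^0,\E^0$.

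\subsection{The SIS model and other scalar diffusions}

\begin{proposition}\label{prop:scalar}
Let $\ell=1$. Suppose that, for every schedule, some coordinate of $h(X^\zeta_t)$ equals $h_0(x_t)$, where $h_0$ is bounded, strictly increasing and $C^1$ with bounded derivative, and
\[
\d x_s=F_s(x_s)\d s+\sigma_s\d W_s.
\]
Suppose that $\sigma_s>0$ and $F_s\in C^1(\R)$ are piecewise constant in $s$, with $F'_s\le L$ for some $L$. Then Assumption \ref{ass:tail} holds. This applies to the SIS case, with $h_0(x)=N_0/(1+\e^{-x})$.
\end{proposition}

\begin{proof}
Let $g\ne0$ and $G(s):=\int_0^s\sigma_\tau\e^{-L\tau}g_\tau\d\tau$. Replacing $(x,W,g,h_0)$ by $(-x,-W,-g,-h_0(-\cdot))$ if necessary, we may assume that $G(s')>0$ for some $s'<T$. Let $\kappa:=G(s')/(2s')$, and let $t$ maximise $G(s)-\kappa s$ on $[0,s']$. Then $t>0$ and
\begin{equation}\label{eq:sun}
G(t)-G(\tau)\ge\kappa(t-\tau),\qquad\tau\le t.
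\end{equation}
For $y>0$ let $q$ be the tilt proportional to $\e^{yh_0(x_t)}$, and $m$ its score. The variable $x_t$ is a $C^1$ function of the path of $W$. The Malliavin derivative of $q$ is
\[
D_sq=y\,q\,h_0'(x_t)\,\sigma_s\exp\Big(\int_s^tF'_\tau(x_\tau)\d\tau\Big),\qquad s\le t,
\]
which is bounded and non-negative. The Clark--Ocone formula \cite[Section 1.3]{nualart} reads $q=1+\int_0^t\E[D_sq|\Fc_s]\d W_s$, so $m(s)=\E[D_sq]$. Since $F'\le L$, we can write $m(s)=\sigma_s\e^{-Ls}j(s)$ with $j$ non-negative and non-decreasing on $[0,t]$. Such a $j$ is a positive mixture of indicators $\1_{(\tau,t]}$, so \eqref{eq:sun} gives
\[
\langle g,m\rangle=\int_0^tj\,\d G\ge\kappa\int_0^tj(s)\d s\ge c\int_0^tm(s)\d s.
\]

It remains to show that the last integral tends to infinity with $y$. Let $\Q:=q\,\P$. Under $\Q$, the process $W$ has the drift $\upsilon_s:=\E[D_sq|\Fc_s]/\E[q|\Fc_s]\ge0$, and $\E^\Q[\upsilon_s]=m(s)$. Take a convex $\varphi\in C^2$ that vanishes on $\R_-$ and has $\varphi'=1$ on $[1,\infty)$. Then $F_s\varphi'\le C(1+\varphi)$. It\^o's formula and Gronwall's lemma give
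\[
\E^\Q[\varphi(x_t)]\le C\Big(1+\int_0^tm(s)\d s\Big).
\]
The variable $x_t$ is a continuous function of $W$ that takes every real value, so $\P[x_t\ge M+1]>0$ for each $M$. Hence
\[
\Q[x_t\le M]\le\frac{\e^{y(h_0(M)-h_0(M+1))}}{\P[x_t\ge M+1]}\longrightarrow0\quad\text{as }y\to\infty,
\]
and $\E^\Q[\varphi(x_t)]\to\infty$.
\end{proof}

\subsection{The SIR model}

The SIR flow is not monotone, and we identify the scores asymptotically instead. Write $\sigma_s:=\sigma a_s$ and fix $t\in(0,T)$. We have
\[
N_s=N_0\exp\Big(-\mu s-r\int_0^s\frac{\d\tau}{1+\e^{-x_\tau}}\Big),
\]
so the total variation of $s\mapsto\sigma_sN_s$ is bounded by a constant. Integrals of $\sigma_sN_s$ against continuous paths are thus defined by integration by parts. For a deterministic $C$ and all $s\le s'$,
\begin{equation}\label{eq:pathwise}
\Big|x_{s'}-x_s-\int_s^{s'}\sigma_\tau N_\tau\d W_\tau\Big|\le C,\qquad\Big|\int_s^{s'}\sigma_\tau N_\tau\d w_\tau\Big|\le C\|w\|_\infty.
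\end{equation}
Let $m^+_R$ and $m_R^-$ be the scores of the tilts proportional to $\exp(-\e^RS_t)$ and $\exp(-\e^RI_t)$. With $r^+:=r$ and $r^-:=0$, define
\[
K^\pm_\tau(s):=N_0\sigma_s\e^{-\mu s-r^\pm(s-\tau)}\1_{(\tau,t]}(s),\qquad\Theta^\pm:=\max_{\tau\in[0,t]}\|K^\pm_\tau\|_{L^2}^2.
\]
Let $\Tc^\pm(t)$ be the set of maximisers. Note that $\Tc^-(t)=\{0\}$.

\begin{lemma}\label{lem:LD}
For every $g\in L^2$,
\[
\liminf_{R\to\infty}\frac{\langle g,m^\pm_R\rangle}R\ge\min_{\tau\in\Tc^\pm(t)}\frac{\pm\langle g,K^\pm_\tau\rangle}{\Theta^\pm}.
\]
\end{lemma}

\begin{proof}
Fix the sign and drop it from $K,\Theta$ and $\Tc$. Put $w:=W/R$, restricted to $[0,t]$. By Schilder's theorem \cite[Theorem 5.2.3]{dz}, $w$ satisfies the large deviation principle for the uniform norm, with speed $R^2$ and good rate function $\frac12\int_0^t\dot w_s^2\d s$. The functional
\[
\Phi(w):=\max_{\tau\in[0,t]}\Big(\pm\int_0^tK_\tau\,\d w\Big)
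\]
is non-negative and Lipschitz for this norm. By the Cauchy--Schwarz inequality, the minimum of the rate function on $\{\Phi\ge1\}$ is $1/(2\Theta)$. It is attained exactly on the compact set $\mathcal M$ of paths with $\dot w=\pm K_\tau/\Theta$ for some $\tau\in\Tc$.

\medskip
\emph{Step 1: with a deterministic $o(1)$ as $R\to\infty$,}
\begin{equation}\label{eq:upper}
\pm x_t/R\le\Phi(w)+o(1)(1+\|w\|_\infty).
\end{equation}
This is clear if $\pm x_t\le\sqrt R$. Otherwise, let $\tau$ be the last time before $t$ at which $\pm x=\sqrt R$. On $[\tau,t]$, the ratio $I/N$ is within $\e^{-\sqrt R}$ of $1$ for the sign $+$, and of $0$ for the sign $-$. Hence $\sigma_sN_s=\kappa K_\tau(s)(1+e_s)$ on $(\tau,t]$, where $\kappa:=N_\tau\e^{\mu\tau}/N_0\in(0,1]$, and where the supremum and total variation of $e$ are $O(\e^{-\sqrt R})$. Apply \eqref{eq:pathwise} between $\tau$ and $t$.

\medskip
\emph{Step 2: $\liminf R^{-2}\log\P[\pm x_t\ge R]\ge-1/(2\Theta)$.} Let $\delta>0$ be small. For the sign $+$, pick $\tau\in\Tc$, and define a path $\phi$ by $\dot\phi=-\delta$ on $[0,\tau]$ and $\dot\phi=(1+\sqrt\delta)K_\tau/\Theta$ on $(\tau,t]$. Suppose that $\|w-\phi\|_\infty<\delta^2$ and that $R$ is large. By \eqref{eq:pathwise}, $x_s/R\le-c\delta s+C\delta^2$ for $s\le\tau$. So $\int_0^\tau I_s/N_s\,\d s\le C\delta$, and $\sigma_sN_s\ge(1-C\delta)K_\tau(s)$ for $s>\tau$. Using \eqref{eq:pathwise} again,
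\[
x_t/R\ge(1-C\delta)(1+\sqrt\delta)-C\delta\ge1.
\]
For the sign $-$, take $\dot\phi=-(1+\sqrt\delta)K_0/\Theta$. Then $x_s/R\le-cs+C\delta^2$ on $[0,t]$, so $\sigma_sN_s\ge(1-C\delta)K_0(s)$, and the same computation gives $-x_t\ge R$. In both cases the rate of $\phi$ tends to $1/(2\Theta)$ as $\delta\to0$. Schilder's lower bound concludes.

\medskip
\emph{Step 3: concentration.} Recall that $S_t=N_t/(1+\e^{x_t})$, $I_t=N_t/(1+\e^{-x_t})$ and $c\le N_t\le N_0$. The unnormalised weight of the tilt is at most $1$. It is at least $\e^{-N_0}$ on $\{\pm x_t\ge R\}$, and at most $\exp(-c\,\e^{\delta R})$ on $\{\pm x_t\le(1-\delta)R\}$. By Step 2, its mean $Z_R$ is at least $\exp(-R^2/(2\Theta)-o(R^2))$.

Let $\Q_R$ be the tilted probability and $\mathcal O$ an open neighbourhood of $\mathcal M$. The rate function is good, so for $\delta$ small its infimum on the closed set $\{\Phi\ge1-2\delta\}\setminus\mathcal O$ exceeds $1/(2\Theta)$. By \eqref{eq:upper}, for any $M$ and all large $R$,
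\[
Z_R\,\Q_R[w\notin\mathcal O]\le\exp(-c\,\e^{\delta R})+\P[\|w\|_\infty>M]+\P[\Phi(w)\ge1-2\delta,\ w\notin\mathcal O].
\]
With $M$ large, Schilder's upper bound gives $\Q_R[w\notin\mathcal O]\to0$.

\medskip
\emph{Step 4: conclusion.} The relative entropy of $\Q_R$ with respect to $\P$ is at most $-\log Z_R\le CR^2$. The entropy inequality, applied to a quarter of the square of a standard normal variable, gives
\begin{equation}\label{eq:entropy}
\E^{\Q_R}\Big[\Big(\int_0^tg\,\d w\Big)^2\Big]\le C\|g\|^2_{L^2},\qquad g\in L^2,
\end{equation}
for all large $R$. Now $\langle g,m_R^\pm\rangle/R=\E^{\Q_R}[\int_0^tg\,\d w]$. If $g$ is $C^1$, this integral is a Lipschitz function of $w$, and the claim follows from Step 3 and \eqref{eq:entropy}. The general case follows by density, using \eqref{eq:entropy} once more.
\end{proof}

\begin{proposition}
Assumption \ref{ass:tail} holds in the SIR case.
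\end{proposition}

\begin{proof}
Suppose that the supremum is finite for some $g\ne0$, and let $G(t):=\int_0^t\sigma_s\e^{-\mu s}g_s\d s$. For every $t\in(0,T)$, Lemma \ref{lem:LD} with each sign in turn gives
\[
G(t)\ge0,\qquad\text{and}\qquad\int_\tau^t\e^{-rs}\d G(s)\le0\quad\text{for some }\tau\in\Tc^+(t).
\]
Let $t^\circ:=\sup\{t:G=0\text{ on }[0,t]\}<T$. We claim that $\Tc^+(t)\subset[0,t^\circ]$ for all $t>t^\circ$ close to $t^\circ$. If $t^\circ>0$, this holds because $\|K^+_\tau\|_{L^2}^2\le C(t-\tau)$ while $\Theta^+\ge ct$. If $t^\circ=0$, then $\sigma_s$ is constant on $(0,t]$ for small $t$, so $\|K^+_\tau\|_{L^2}$ is strictly decreasing in $\tau$. For such $t$,
\[
0\ge\int_{t^\circ}^t\e^{-rs}\d G(s)=\e^{-rt}G(t)+r\int_{t^\circ}^t\e^{-rs}G(s)\d s\ge\e^{-rt}G(t)\ge0.
\]
Thus $G$ vanishes on a right neighbourhood of $t^\circ$, which contradicts the definition of $t^\circ$.
\end{proof}

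\section{Comparison with exact observation}

From now on $A$ is a singleton, and we drop $\alpha$ from the notation. In any of our models, let $\Kc$ be the closure of the set of pairs $(\Uc(\beta),\Cc(\beta))$. It is compact, and $V^{\rm FB}=\max_\Kc\Psi$. We say that there is a \emph{conflict of interest} if no point of $\Kc$ maximises both $\Psi$ and the first coordinate.

\subsection{When moral hazard is costly}

\begin{lemma}\label{lem:gap}
Assume a conflict of interest, and consider a class of admissible taxes with the following property. For all $\kappa,C>0$ there is $M$ such that, for all strategies $\beta,\beta'$ and all $\xi=U(-\chi)$ from the class with $|\E^\beta\xi|\le C$, some strategy $\beta''$ satisfies
\begin{equation}\label{eq:dev}
\Uc(\beta'')+\E^{\beta''}\xi\ge\Uc(\beta')+\E^\beta\xi-M\,\E^\beta\big|\xi-\E^\beta\xi\big|-\kappa.
\end{equation}
Then $\limsup_jJ^{\rm P}(\chi_j,\beta_j)<V^{\rm FB}$ whenever the $\chi_j$ belong to the class, $V^{\rm A}(\chi_j)\ge\underline v$, and $V^{\rm A}(\chi_j)-J^{\rm A}(\chi_j,\beta_j)\to0$.
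\end{lemma}

\begin{proof}
Suppose not, and pass to a subsequence with $\liminf J^{\rm P}(\chi_j,\beta_j)\ge V^{\rm FB}$. Put $\xi_j:=U(-\chi_j)$ and $y_j:=\E^{\beta_j}\xi_j$, so that $y_j\ge\underline v-\Uc(\beta_j)-o(1)$. We have
\[
J^{\rm P}(\chi_j,\beta_j)=-U^{(-1)}(y_j)-\Cc(\beta_j)-\Delta_j,\qquad\Delta_j:=\E^{\beta_j}[U^{(-1)}(\xi_j)]-U^{(-1)}(y_j)\ge0.
\]
Hence $(y_j)$ is bounded, $\Delta_j\to0$, and $\Psi(\Uc(\beta_j),\Cc(\beta_j))\to V^{\rm FB}$. The function $U^{(-1)}$ is $C^1$ and strictly convex. For each $\delta>0$, it therefore exceeds its tangent at $y_j$ by at least $c_\delta(|y-y_j|-\delta)$, with $c_\delta>0$ independent of $j$. It follows that $\E^{\beta_j}|\xi_j-y_j|\to0$.

Apply \eqref{eq:dev} with $\beta=\beta_j$. Its left-hand side is at most $V^{\rm A}(\chi_j)=\Uc(\beta_j)+y_j+o(1)$. So $\liminf\Uc(\beta_j)\ge\Uc(\beta')-\kappa$ for all $\beta'$ and $\kappa$. Any limit point of $(\Uc(\beta_j),\Cc(\beta_j))$ then contradicts the conflict of interest.
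\end{proof}

To obtain \eqref{eq:dev} for all admissible taxes, it is enough to find $\beta''$ such that
\begin{equation}\label{eq:dom}
\Uc(\beta'')\ge\Uc(\beta')-\kappa,\qquad\P^{\beta''}\le M\,\P^\beta\ \text{ on the $\sigma$-algebra on which taxes are written.}
\end{equation}

\subsection{The discontinuity at zero noise}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
We place all noise levels on one space. Under $\P$, let $W,\widetilde W$ be independent Brownian motions, let $X$ solve \eqref{eq:SI} with $\alpha=1$ and $\beta=0$, and let $O^\eps:=\eps^{-1}\int_0^\cdot X_s\d s+\widetilde W$. For a predictable $B$-valued $\beta$, put $\P^\beta:=\Ec_T(\beta/\sigma)\P$. By \eqref{eq:girsanov}, strategies that are functions of $O^\eps$ give the model with noise $\eps$. Strategies adapted to $X$, or equivalently to $W$, give the model with exact observation. Let $\Kc$ refer to the latter. The pair $(\Uc,\Cc)$ is continuous for convergence in $\d t\otimes\d\P$-measure.

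\medskip
\emph{Step 1: $\Kc$ is convex.} Take strategies $\beta^1,\beta^2$ and $p\in(0,1)$. Choose an event $E_\delta=\{W_\delta\le z\sqrt\delta\}$ of probability $p$. Play $0$ until time $\delta$, and afterwards play $\beta^1$ on $E_\delta$ and $\beta^2$ on its complement. As $\delta\to0$, the density of this strategy differs from $\1_{E_\delta}\Ec_T(\beta^1/\sigma)+\1_{E_\delta^c}\Ec_T(\beta^2/\sigma)$ by $o(1)$ in $L^2$. By Blumenthal's law, $\1_{E_\delta}\to p$ weakly in $L^2$. The payoffs thus converge to the convex combination with weight $p$.

\medskip
\emph{Step 2: $V^{\rm P}(\eps)\to V^{\rm FB}(0)$.} Conditionally on $\widetilde W$, a function of $O^\eps$ is a function of $X$. By Step 1 its payoffs lie in $\Kc$, so $V^{\rm FB}(\eps)\le V^{\rm FB}(0)$. Conversely, strategies of the form $\sum_j\phi_j(X_{t_1},\dots,X_{t_j})\1_{(t_j,t_{j+1}]}$, with $\phi_j$ continuous and $B$-valued, are dense. Replace each $X_{t_i}$ by $O^\eps_{t_i}-O^\eps_{t_i-\eps}$, which converges to it in probability. This shows that $\liminf V^{\rm FB}(\eps)\ge V^{\rm FB}(0)$. By Theorem \ref{thm:epidemic}, $V^{\rm P}(\eps)=V^{\rm FB}(\eps)$.

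\medskip
\emph{Step 3: there is a conflict of interest.} Otherwise some $(p,p')\in\Kc$ maximises both the first coordinate and $\Psi$. Since $\Kc$ is convex, it also maximises the linearisation of $\Psi$ at that point. Put $\varpi:=(U^{(-1)})'(\underline v-p)>0$. One sequence $(\beta^j)$ is then maximising for
\[
\sup_\beta\E^\beta\Big[-\int_0^T\big(\tfrac12\psi(t)(\overline\beta-\beta_t)^2+F(I_t)\big)\d t\Big],
\]
both for $F=u_{\rm I}$ and for $F=u_{\rm I}+k_{\rm I}/\varpi$.

Let $H_t(z):=\max_{b\in B}\{bz/\sigma-\frac12\psi(t)(\overline\beta-b)^2\}$. This function is Lipschitz, $H_t(0)=0$, and the maximiser $\hat b_t(z)$ is the projection of $\overline\beta+z/(\sigma\psi(t))$ on $B$. Let $(Y,Z)$ be the square-integrable solution \cite{ekpq} of
\[
Y_t=\int_t^T\big(H_s(Z_s)-F(I_s)\big)\d s-\int_t^TZ_s\d W_s.
\]
By strong concavity in $b$, the payoff of $\beta$ is at most $Y_0-c\,\E^\beta\int_0^T|\beta_t-\hat b_t(Z_t)|^2\d t$, and $\hat b(Z)$ has payoff $Y_0$. Hence $\beta^j\to\hat b(Z)$ in measure, and $\hat b(Z)$ is the same for both choices of $F$.

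Put $\widetilde Y_t:=Y_t+(T-t)F(I_t)$ and $\widetilde Z_t:=Z_t+(T-t)\sigma F'(I_t)S_tI_t$. By It\^o's formula,
\[
\widetilde Y_t=\int_t^T\phi_s\d s-\int_t^T\widetilde Z_s\d W_s,\qquad|\phi_s|\le C\big(|\widetilde Z_s|+T-s\big).
\]
Therefore
\[
\E\int_{T-\delta}^T\widetilde Z_s^2\d s\le\E\Big[\Big(\int_{T-\delta}^T\phi_s\d s\Big)^2\Big]\le C\delta\,\E\int_{T-\delta}^T\widetilde Z_s^2\d s+C\delta^4,
\]
and the left-hand side is $O(\delta^4)$. Draw $t$ uniformly from $[T-\delta,T-\delta/2]$. Then $\widetilde Z_t/(T-t)\to0$ in probability as $\delta\to0$. Since $F'\ge0$ and $0<\overline\beta\le\beta^{\rm max}$,
\[
\frac{\overline\beta-\hat b_t(Z_t)}{T-t}\longrightarrow\frac{F'(I_T)S_TI_T}{\psi(T)}\quad\text{in probability.}
\]
The limits for the two choices of $F$ differ, because $k'_{\rm I}>0$. This is a contradiction.

\medskip
\emph{Step 4: deviating until the evidence is strong.} Given $\beta,\beta'$ and $M>1$, let $L$ be the continuous density process of $\P^{\beta'}$ with respect to $\P^\beta$, and $\tau:=\inf\{t:L_t\ge M\}\wedge T$. Let $\beta''$ equal $\beta'$ until $\tau$ and $\beta$ afterwards. Then $\P^{\beta''}=L_\tau\P^\beta\le M\P^\beta$. Moreover, $\P^{\beta''}$ and $\P^{\beta'}$ agree up to time $\tau$, and
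\[
\P^{\beta'}[\tau<T]=M\,\P^\beta[\tau<T]\le\E^\beta[L_T^2]/M\le C/M.
\]
So \eqref{eq:dom} holds for $M$ large, and Lemma \ref{lem:gap} gives $V^{\rm P}(0)<V^{\rm FB}(0)$.
\end{proof}

\section{Extensions and limitations}

\subsection{Reporting delays and multidimensional effort}

For linear dynamics, the tail condition says exactly that effort can be recovered from the noiseless output. This covers the Brownian output of \cite{hm} seen through a bounded increasing sensor, and linear chains of compartments of which only the last is measured.

\begin{proposition}
Let $\d X_t=\mathsf AX_t\d t+\Sigma(\beta_t\d t+\d W_t)$ with constant matrices, and let $h_j(x)=h_0((\mathsf Cx)_j)$ with $h_0$ bounded, Lipschitz and strictly increasing. Assumption \ref{ass:tail} holds if and only if the map $g\mapsto\big(\int_0^t\mathsf C\e^{\mathsf A(t-s)}\Sigma g_s\d s\big)_{t\le T}$ is injective on $L^\infty$.
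\end{proposition}

\begin{proof}
Write $(\mathsf CX_t)_j$ as a constant plus $G:=\int_0^tK_s\cdot\d W_s$, with $K$ deterministic, and suppose that $\langle g,K\rangle\ne0$. For $y=\theta e_j$, Gaussian regression gives
\[
\langle g,m_{t,y}\rangle=\langle g,K\rangle\,\E^0[q_{t,y}G]/\|K\|_{L^2}^2.
\]
Under the tilt, $G$ is stochastically increasing in $\theta$, and it tends to $\pm\infty$ in probability as $\theta\to\pm\infty$. The supremum is therefore infinite. If instead $\langle g,K\rangle=0$ for all $t$ and $j$, then $\int_0^Tg\cdot\d W$ is independent of each $\mathsf CX_t$, and $\langle g,m_{t,y}\rangle=0$ for all $t$ and $y$.
\end{proof}

\subsection{Two hypotheses that cannot be dropped}

\begin{proposition}
Let Assumption \ref{ass:standing} hold, with $A$ a singleton and a conflict of interest. If taxes are bounded above by a fixed constant, the government's value is strictly less than $V^{\rm FB}$.
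\end{proposition}

\begin{proof}
Here $\xi\ge-M_0$ for a fixed $M_0>0$. By \eqref{eq:girsanov}, $\E^{\beta'}\xi=\E^\beta[L\xi]$, where $L:=\Ec_T(\vartheta(\beta'-\beta))$ and $\E^\beta[L^2]\le C$. With $y:=\E^\beta\xi$, splitting according to whether $L\le M$ gives
\[
\E^{\beta'}\xi-y\ge-\E^\beta[L(\xi-y)^-]\ge-M\,\E^\beta|\xi-y|-C(M_0+|y|)/M.
\]
So \eqref{eq:dev} holds with $\beta''=\beta'$, and Lemma \ref{lem:gap} applies.
\end{proof}

The last result shows that a hidden state and uncapped fines are not enough by themselves. In this example distinct schedules give distinct laws of $O$, since $\E[\e^{\mathrm iX_t}]=\exp(\mathrm i\int_0^tb_s\d s-t/2)$. The sensor, however, cannot see the tails of the state.

\begin{proposition}\label{prop:circle}
Let $X_t=\int_0^t\beta_s\d s+W_t$, $B=[-1,1]$, $h(x)=(\cos x,\sin x)$, $\varsigma=1$, $u=-b^2/2$ and $k=\sin x$. Then $V^{\rm P}<V^{\rm FB}$.
\end{proposition}

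\begin{proof}
By Lemma \ref{lem:stab}$(i)$, the only point of $\Kc$ that maximises the first coordinate is $(0,0)$. The constant control $-\delta$ has $\Uc=-\delta^2T/2$ and $\Cc\le-c\delta$ for small $\delta>0$. So there is a conflict of interest.

Let $\tau:=\inf\{t:|O_t|\ge R\}\wedge T$, and let $\beta''$ equal $\beta'$ until $\tau$ and $\beta$ afterwards. Since $\P^{\beta'}[\tau<T]\le C/R$, the first half of \eqref{eq:dom} holds for $R$ large. We prove the second half, with constants depending on $R$.

Freeze the path $o$ of $O$, and with it $\tau$ and the path $b$ of the control. By \eqref{eq:girsanov} and integration by parts, the density of the law of $O$ with respect to Wiener measure is
\[
\E\Big[\Ec_T(b)\exp\Big(o_T\cdot h(W_T)-\int_0^To_s\cdot\d h(W_s)-\frac T2\Big)\Big].
\]
By the Markov property at $\tau$, it lies within constant factors of $\E[\exp(\int_0^\tau\phi_s\d W_s)\Phi(W_\tau)]$. Here $\phi_s:=b_s-o_s\cdot h'(W_s)$ is bounded by $1+R$. The function $\Phi\ge0$ is $2\pi$-periodic, and it is the same for $\beta$ and $\beta''$.

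Conditionally on $W_\tau=w$, the process $W$ is a Brownian motion plus the drift $(w-W_s)/(\tau-s)$. The total variation of this drift term is at most $|w|+\sqrt\tau\,\Xi$, where $\Xi$ has the law of $\int_0^1|\mathsf b_s|(1-s)^{-1}\d s$ for a standard bridge $\mathsf b$. By Jensen's inequality with the weight $\frac12(1-s)^{-1/2}$, the variable $\Xi$ has all exponential moments. The Cauchy--Schwarz and Jensen inequalities then give
\[
\e^{-C(1+|w|)}\le\E\Big[\exp\Big(\int_0^\tau\phi_s\d W_s\Big)\Big|W_\tau=w\Big]\le\e^{C(1+|w|)}.
\]
Let $p_\tau$ be the density of $W_\tau$. For $|w|\le\pi$ and $j\in\mathbb Z$, we have $p_\tau(w+2\pi j)\le p_\tau(w)\e^{-2\pi^2|j|(|j|-1)/T}$. Summing over $j$, the densities for $\beta$ and $\beta''$ both lie within constant factors of $\int_{-\pi}^\pi\Phi(w)p_\tau(w)\d w$. This proves \eqref{eq:dom}, and Lemma \ref{lem:gap} concludes.
\end{proof}

\subsection{Cases not covered}

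We have not verified Assumption \ref{ass:tail} for the SIR model when only $I$ is measured, nor for \eqref{eq:SI} when removals are combined with births or with returns to the susceptible class. By Theorem \ref{thm:general}, a proof of that assumption, which concerns only deterministic controls, would settle the contracting problem in each of these cases. As in \cite{hmpw}, the population is treated throughout as a single agent.

\end{document}
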